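# Beating Multiplicative Weights for Distributed Linear Programming over Any Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed optimization, the constraints of a program are held by different parties, who want a solution while communicating little. Daumé, Phillips, Saha and Venkatasubramanian (2012) consider a party holding a convex set in $\mathbb R^d$ and a party holding $n$ linear constraints of width $\rho$ over that set. Their multiplicative-weight protocol satisfies every constraint to within $\varepsilon$ using $O(d(\rho/\varepsilon)^2\ln n)$ words. Known faster rates need special geometry, such as a ball, simplex or box, or lose a power of the dimension.

We show that the width alone permits a faster rate. For every convex set, our protocol uses $\tilde O(d(\rho/\varepsilon)^{4/3})$ words, where $\tilde O$ hides powers of $\log(nd\rho/\varepsilon)$. It extends to $k$ parties at $k$ times the cost. With a different parameter it uses $\tilde O(d(\rho/\varepsilon)^2)$ words and only $\tilde O(\rho/\varepsilon)$ rounds, which is optimal up to logarithms among protocols with polynomial communication.

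The main tool is a sparse-recovery theorem valid in every finite-dimensional normed space. From polylogarithmically many random signed sums, any list of vectors in the unit ball can be recovered up to a remainder of small Rademacher average.

## 1 Introduction

Many learning tasks are convex programs with one constraint per data point. When the data is spread over several nodes, the cost of solving such a program is often dominated by communication. Daumé et al. [10, Section 7.2] give a simple protocol based on multiplicative weight updates (MWU). Party $A$ holds a convex set $\mathcal P$, and party $B$ holds linear constraints. In each round $B$ sends a weighted average of its constraints, and $A$ returns a point of $\mathcal P$ satisfying it. After $O((\rho/\varepsilon)^2\ln n)$ rounds, the average point violates no constraint by more than $\varepsilon$.

This guarantee assumes nothing about the shape of $\mathcal P$, which $B$ never learns. The only link between the two inputs is the width $\rho$, a bound on the values that $B$'s constraints take on $\mathcal P$. We ask whether the quadratic dependence on $\rho/\varepsilon$ is the price of this generality.

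In this paper we show that it is not: $\tilde O(d(\rho/\varepsilon)^{4/3})$ words always suffice (Theorem 4.3). Party $A$ still sends only points of $\mathcal P$, and, apart from a counter, $B$ sends only linear combinations of its constraints.

The protocol has two ingredients. First, $A$ could converge faster if it knew which moves change $B$'s constraints a lot. The matrix describing this has $d^2$ entries, and sampling constraints does not give a short substitute, even when $\mathcal P$ is a cube. We show that a few random signed sums of the constraints let $A$ construct an adequate *upper bound* on this matrix. Second, the matrix depends on $B$'s weights, which keep changing. We modify MWU so that the weights stay below a nondecreasing envelope of bounded mass. The parties then only have to track the envelope.

The result concerns communication. We use shared randomness, we make no claim about $A$'s running time, and our powers of the logarithm are large.

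**Outline.** Section 2 fixes the model and states the tools we quote. Section 3 proves the recovery theorem. Section 4 uses it to build the two-party protocol, and Section 5 treats $k$ parties. Section 6 gives the lower bound on rounds.

**Related Work.** Write $\gamma=\varepsilon/\rho$. The protocol of [10] distributes the method of Plotkin, Shmoys and Tardos [24]; see also [2]. Klein and Young [16] show that quadratic dependence on the accuracy is necessary when $\mathcal P$ is accessed only through linear optimization. In our protocol $A$ uses its full knowledge of $\mathcal P$.

Rates of $\tilde O(1/\gamma)$ are known when $\mathcal P$ has a strongly convex regularizer of small range [20, 21, 25], and Sherman [26] obtains this rate for boxes. Recently, Karmarkar, O'Carroll and Sidford [15] reached $\tilde O(\gamma^{-2/3})$ matrix-vector products for the simplex and the Euclidean ball. Approximating a general body by a ball can multiply the width by $\sqrt d$. This turns these rates into $\sqrt d/\gamma$ and, at best, $d^{1/3}\gamma^{-2/3}$. Both exceed $\gamma^{-4/3}$ throughout the range $1/\gamma<\sqrt d$, which is where the bound of [10] is subquadratic in $d$.

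Later work on distributed linear programming [3, 7, 13, 27] seeks exact or high-accuracy solutions, with bounds for general programs that are at least quadratic in $d$. We know of no earlier protocol that improves the exponent $2$ for arbitrary $\mathcal P$ while remaining nearly linear in $d$.

Several of our steps adapt existing ideas. Lemma 3.1 is a vector-valued form of the coherence argument in sparse recovery [11], and decoding to a point consistent with random measurements is standard [18]. Interpolation with a Hilbert norm was used algorithmically by Andoni et al. [1]. Random halving and dyadic blocks come from geometric sampling and data structures [5, 9]. Party $A$ runs optimistic follow-the-regularized-leader [25] with a growing regularizer, as in [12]. Potentials involving a running maximum, like the one we use for $B$, are familiar from martingale theory [4].

## 2 Background

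**Model.** Party $A$ holds a compact convex set $\mathcal P\subset\mathbb R^d$. As in [10], it incorporates $A$'s own constraints and a guess of the optimal objective value. Party $B$ holds constraints $M_ix\ge b_i$ for $i\in[n]$. Both know $n$ and a *width* $\rho\ge\varepsilon$ with
$$|M_ix-b_i|\le\rho\qquad\text{for all } x\in\mathcal P,\ i\in[n].$$
(The definition in [10] omits the absolute value, but the MWU analysis it invokes [2] uses both bounds.)

We are promised that some $x^*\in\mathcal P$ satisfies all of $B$'s constraints. The goal is a *soft-$\varepsilon$-approximation*: a point $\bar x\in\mathcal P$ with $M_i\bar x\ge b_i-\varepsilon$ for all $i$. Since $B$ can check the output, the objective value can be found by binary search. A vector costs $O(d)$ words; we address finite precision in Section 4.

**Normalization.** Replace $x$ by $(x,1)$, increasing $d$ by one, and put $a_i=(-M_i,b_i)/\rho$. Then $\langle a_i,x^*\rangle\le0$, and we want $\langle a_i,\bar x\rangle\le\gamma$. Party $A$ can project all vectors onto the span of $\mathcal P$, so we assume that $\mathcal P$ spans $\mathbb R^d$. Define
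$$\|a\|=\max_{x\in\mathcal P}|\langle a,x\rangle|.$$
The dual norm $\|\cdot\|_*$ has unit ball $K=\operatorname{conv}(\mathcal P\cup-\mathcal P)$. The width assumption says exactly that $\|a_i\|\le1$. Only $A$ knows this norm.

**Random signs.** The letter $\xi$ always denotes independent uniform signs. For a random variable $Z$, write $\mathbb E_p[Z]=(\mathbb E|Z|^p)^{1/p}$. The *Rademacher norm* of a tuple $u=(u_1,\dots,u_m)$ is
$$R(u)=\mathbb E_2\Big[\big\|\textstyle\sum_i\xi_iu_i\big\|\Big],$$
and $R_*$ is defined likewise from $\|\cdot\|_*$. We use three standard facts, valid in any norm and for $p\ge2$.

* **(F1)** Kahane's inequality and contraction principle [17]. For real $\chi_1,\dots,\chi_m$,
$$\mathbb E_p\big[\|\textstyle\sum_i\xi_i\chi_iu_i\|\big]\le\sqrt p\,\max_i|\chi_i|\;R(u).$$
* **(F2)** Talagrand's contraction principle [17, Theorem 4.12]. If $V\subset\mathbb R^m$ is bounded and $\psi$ is $1$-Lipschitz with $\psi(0)=0$, then
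$$\mathbb E_p\big[\sup_{v\in V}|\textstyle\sum_i\xi_i\psi(v_i)|\big]\le2\,\mathbb E_p\big[\sup_{v\in V}|\textstyle\sum_i\xi_iv_i|\big].$$
* **(F3)** Pisier's inequality [23], [19, Chapter 14]. For a $d$-dimensional normed space $Y$, the map $F\mapsto\sum_i\xi_i\,\mathbb E[\xi_iF]$ has norm $O(\log(d+1))$ on $L_2(\{\pm1\}^m;Y)$.

**Interpolation.** Let $\|\cdot\|_0$ and $\|\cdot\|_1$ be norms on $\mathbb C^N$, and let $0<\theta<1$. Call a $\mathbb C^N$-valued function $f$ *admissible* if it is bounded and continuous on the strip $0\le\operatorname{Re}z\le1$ and analytic inside. Its *size* is $\max_{j\in\{0,1\}}\sup_t\|f(j+\mathrm it)\|_j$.

Calderón's norm $\|u\|_\theta$ is the infimum of the sizes of admissible $f$ with $f(\theta)=u$. There is a probability measure $\mu$ on $\mathbb R$, depending only on $\theta$, such that every admissible $f$ satisfies
$$\|f(\theta)\|_\theta\le\Big(\sup_t\|f(\mathrm it)\|_0\Big)^{1-\theta}\Big(\int\|f(1+\mathrm it)\|_1\,d\mu(t)\Big)^{\theta}.\tag{1}$$
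See [8] or [6, Lemma 4.3.2].

## 3 Sketching Constraints in an Unknown Norm

In this section $B$ has vectors $a_1,\dots,a_m$ of norm at most one. A *signed sum* is a vector $\sum_i\xi_ia_i$ formed with fresh shared signs. Computing it requires no knowledge of the norm.

We first show that all bounded tuples with the same signed sums nearly agree on any one functional fixed in advance.

**Lemma 3.1.** *Let $p\ge\log_2(4md)$, and fix a linear functional $\phi$ on $m$-tuples with $|\phi(u)|\le R(u)$ for all $u$. Draw signs $\xi_{ji}$ for $j\in[s]$, $i\in[m]$. Let $\Delta$ be the supremum of $|\phi(r)|$ over tuples $r$ with $\|r_i\|\le2$ for all $i$ and $\sum_i\xi_{ji}r_i=0$ for all $j$. Then $\mathbb E_p[\Delta]=O(p^2m/\sqrt s)$.*

*Proof.* Identify $u$ with the function $\xi\mapsto\sum_i\xi_iu_i$. By the Hahn–Banach theorem, $\phi(u)=\mathbb E\langle\sum_i\xi_iu_i,F(\xi)\rangle$ for some $F$ with $\mathbb E_2[\|F\|_*]\le1$. Put $x_i=\mathbb E[\xi_iF]$. Then $\phi(u)=\sum_i\langle u_i,x_i\rangle$, and $R_*(x)=O(p)$ by (F3).

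Let $\chi_{il}=\frac1s\sum_j\xi_{ji}\xi_{jl}$ and $z_i=\sum_{l\ne i}\chi_{il}x_l$. Every $r$ in the statement satisfies
$$0=\frac1s\sum_j\Big\langle\sum_i\xi_{ji}r_i,\ \sum_l\xi_{jl}x_l\Big\rangle=\phi(r)+\sum_i\langle r_i,z_i\rangle.$$
Hence $\Delta\le2\sum_i\|z_i\|_*$.

Fix $i$ and condition on $\xi_{1i},\dots,\xi_{si}$. The variables $\chi_{il}$, $l\ne i$, are then independent, and each is an average of $s$ independent signs. By (F1) for scalars,
$$\mathbb E_p\big[\max_{l\ne i}|\chi_{il}|\big]\le m^{1/p}\sqrt{p/s}\le2\sqrt{p/s}.$$
These variables are symmetric, so multiplying them by fresh signs preserves their joint law. Applying (F1) to the fresh signs gives
$$\mathbb E_p[\|z_i\|_*]\le\sqrt p\cdot2\sqrt{p/s}\cdot R_*(x)=O(p^2/\sqrt s).$$
Sum over $i$. ∎

In a Hilbert space, two unit vectors that nearly agree on the norming functional of one of them are close. This fails in general norms such as $\ell_\infty$. The next lemma gives a substitute after a small change of norm: subtracting a small multiple of one vector shortens the other.

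**Lemma 3.2.** *Let $E$ be a real normed space of dimension $N$. Put*
$$\theta=1/\log_2(4N),\qquad\lambda=1-e^{-\theta^2},\qquad\kappa=\theta^3/120.$$
*There is a norm $\|\cdot\|_\theta$ on $E$, with $\|u\|_E\le\|u\|_\theta\le\sqrt2\|u\|_E$, that has the following property. If $\|v\|_\theta\le\|u\|_\theta$ and $\|u+v\|_\theta\ge(2-\kappa)\|u\|_\theta$, then*
$$\|u-\lambda v\|_\theta\le e^{-\theta^2/2}\|u\|_\theta.$$

*Proof.* Extend the norm to the complexification of $E$ by $\|u+\mathrm iu'\|_0=\max|\phi(u)+\mathrm i\phi(u')|$, with the maximum over real functionals of norm one. By John's theorem [14] there is a Hilbert norm with $\|\cdot\|_0\le\|\cdot\|_1\le\sqrt N\|\cdot\|_0$. Let $\|\cdot\|_\theta$ be the interpolated norm. The maximum principle gives $\|u\|_0\le\|u\|_\theta$. Applying (1) to a constant function gives $\|u\|_\theta\le N^{\theta/2}\|u\|_0\le\sqrt2\|u\|_0$.

Now normalize $\|u\|_\theta=1$. Choose admissible $f,g$ of size at most $1+\tau$ with $f(\theta)=u$ and $g(\theta)=v$. Below, $o(1)$ refers to $\tau\to0$, and integrals are over the line $1+\mathrm it$. Applying (1) to $(f+g)/2$ gives
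$$\int\Big\|\frac{f+g}2\Big\|_1d\mu\ge(1-\kappa/2)^{1/\theta}-o(1)\ge1-\frac{\kappa}{2\theta}-o(1).$$
By the parallelogram law and Jensen's inequality, $\int\|(f-g)/2\|_1^2\,d\mu\le\kappa/\theta+o(1)$. Therefore
$$\int\|f-g\|_1\,d\mu\le2\sqrt{\kappa/\theta}+o(1).$$

Consider the admissible function
$$G(z)=g(z)+e^{z^2}\big(f(z)-g(z)\big).$$
At $z=\mathrm it$ we have $e^{z^2}\in(0,1]$. So $G(\mathrm it)$ is a convex combination of $f(\mathrm it)$ and $g(\mathrm it)$, and $\|G(\mathrm it)\|_0\le1+\tau$. At $z=1+\mathrm it$ we have $|e^{z^2}|\le e$. Also $G(\theta)=e^{\theta^2}(u-\lambda v)$. Applying (1) to $G$ and letting $\tau\to0$,
$$e^{\theta^2}\|u-\lambda v\|_\theta\le\big(1+2e\sqrt{\kappa/\theta}\big)^\theta\le e^{2e\sqrt{\kappa\theta}}\le e^{\theta^2/2}.\qquad∎$$

Together the lemmas give the recovery theorem.

**Theorem 3.3.** *Let $0<\alpha\le1$ and $p\ge\log_2(4md/\alpha)$. From $O(p^{17}/\alpha^2)$ signed sums, $A$ can compute vectors $\hat a_1,\dots,\hat a_m$ of norm at most one such that*
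$$\mathbb E_p[R(a-\hat a)]\le\alpha m.$$

*Proof.* Apply Lemma 3.2 to the $md$-dimensional space of tuples with norm $R$. Note that $1/\theta\le p$.

Party $A$ starts from $\hat a^0=0$ and works in stages, each using $s$ fresh signed sums. In stage $j$, consider all tuples with entries in the unit ball that are consistent with that stage's sums. Among them, $A$ picks a tuple $a'$ nearest to $\hat a^{j-1}$ in $\|\cdot\|_\theta$. It sets
$$\hat a^j=(1-\lambda)\hat a^{j-1}+\lambda a'.$$
The entries remain in the unit ball.

Let $u=a-\hat a^{j-1}$ and $v=a'-\hat a^{j-1}$, so that $a-\hat a^j=u-\lambda v$. Since $a$ is itself a candidate, $\|v\|_\theta\le\|u\|_\theta$. Choose a functional $\phi$, depending only on $u$, with $\phi(u)=\|u\|_\theta$ and $|\phi|\le\|\cdot\|_\theta\le\sqrt2R$. It is independent of the signs of stage $j$. So Lemma 3.1 shows that $\Delta_j=|\phi(a-a')|$ satisfies $\mathbb E_p[\Delta_j]=O(p^2m/\sqrt s)$. Moreover,
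$$\|u+v\|_\theta\ge\phi(u+v)\ge2\|u\|_\theta-\Delta_j.$$

If $\Delta_j\le\kappa\|u\|_\theta$, Lemma 3.2 applies. Otherwise $\|u-\lambda v\|_\theta\le2\|u\|_\theta\le2\Delta_j/\kappa$. In both cases,
$$\|a-\hat a^j\|_\theta\le e^{-\theta^2/2}\|a-\hat a^{j-1}\|_\theta+2\Delta_j/\kappa.$$
Initially $\|a\|_\theta\le\sqrt2m$. After $J=\lceil\theta^{-2}\ln s\rceil$ stages, Minkowski's inequality gives
$$\mathbb E_p[R(a-\hat a^J)]\le\frac{\sqrt2m}{\sqrt s}+O(\theta^{-5})\frac{p^2m}{\sqrt s}=O\Big(\frac{p^7m}{\sqrt s}\Big).$$
Take $s=O(p^{14}/\alpha^2)$ with a large enough constant. Then $J=O(p^3)$. ∎

The protocol uses recovery through the following consequence. We call the message it describes a *summary of accuracy $\delta$*.

**Theorem 3.4.** *Let $m$ be a power of two, $0<\delta\le1$, and $p\ge10\log_2(4md/\delta)$. Party $B$ can send $O(p^{21}/\delta^2)$ linear combinations of $a_1,\dots,a_m$, with shared random coefficients in $\{0,\pm1\}$, from which $A$ computes a positive semidefinite quadratic form $Q$. Always $Q\le100p^2m$ on $K$. With probability at least $1-2^{-p}$,*
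$$\sum_{i=1}^m\langle a_i,x\rangle^2\le Q(x)+\delta m\qquad\text{for all }x\in K.$$

*Proof.* Write $m=2^h$. The case $h=0$ is trivial. Let $S_0=[m]$, and obtain $S_{j+1}$ by pairing the elements of $S_j$ and keeping a random member of each pair. For each $j<h$, apply Theorem 3.3 to the vectors indexed by $S_j$, with independent signs and $\alpha=\delta/(500p^{3/2})$. Our assumption on $p$ implies the one in that theorem. Party $B$ also sends the single vector indexed by $S_h$. The total is $O(hp^{17}/\alpha^2)=O(p^{21}/\delta^2)$ vectors.

Let $H_j(x)$ be the average of $\langle a_i,x\rangle^2$ over $S_j$. At a level $j<h$, let $\hat a_i$ be the recovered vectors, let $\hat H_j(x)$ be the average of $\langle\hat a_i,x\rangle^2$ over $S_j$, and let $r_i=a_i-\hat a_i$. Define
$$\Gamma_j=\sup_{x\in K}\Big|\operatorname*{avg}_{i\in S_j}\langle r_i,x\rangle^2-\operatorname*{avg}_{i\in S_{j+1}}\langle r_i,x\rangle^2\Big|.$$

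The difference inside equals $|S_j|^{-1}\sum\pm(\langle r_i,x\rangle^2-\langle r_{i'},x\rangle^2)$. Here the sum is over the pairs $(i,i')$, and the signs are the halving coins, which are independent of $r$. Split it into a sum over first members and a sum over second members. Squaring is $4$-Lipschitz on $[-2,2]$. So, conditionally on $r$, (F2) and (F1) bound $\mathbb E_p$ of the supremum of each sum by $8\sqrt p\,R(r)$. Thus $\mathbb E_p[\Gamma_j]\le16\sqrt p\,\alpha$. By Markov's inequality, with probability at least $1-2^{-p}$,
$$\sum_j\Gamma_j\le32h\sqrt p\,\alpha.$$

Now use $(b+b')^2\le(1+1/h)b^2+(1+h)b'^2$ twice: for $a_i=r_i+\hat a_i$ on $S_j$, and for $r_i=a_i-\hat a_i$ on $S_{j+1}$. On $K$ this gives
$$H_j\le\Big(1+\frac1h\Big)\Big[\Gamma_j+\Big(1+\frac1h\Big)H_{j+1}+2(1+h)\hat H_j\Big]+(1+h)\hat H_j\le\Big(1+\frac1h\Big)^2H_{j+1}+10h\hat H_j+2\Gamma_j.$$
Unrolling,
$$H_0\le e^2\Big(H_h+10h\sum_{j<h}\hat H_j\Big)+2e^2\sum_{j<h}\Gamma_j.$$
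Let $Q$ be $m$ times the first term on the right. Party $A$ knows it, and on $K$ it is at most $e^2(1+10h^2)m\le100p^2m$. The last term is at most $64e^2p^{3/2}\alpha\le\delta$. ∎

## 4 A Two-Party Protocol

We call our protocol SketchedWeights. It has a parameter $\delta\in[\gamma,1]$. Set
$$L=\log_2(32nd/\gamma),\qquad p=20L,\qquad\Lambda=900p^2L,$$
$$T=\Big\lceil\frac{2L\sqrt{2\Lambda}}{\gamma}+\frac{32L^3\delta}{\gamma^2}\Big\rceil,\qquad\eta=(2\Lambda+8L\delta T)^{-1/2}.$$
Thus $T=O(L^3\delta/\gamma^2)$ and $\eta<\ln2$.

For each constraint, $B$ keeps its scaled cumulative violation $u_i$. Ordinary MWU would use the weight $e^{u_i}$. Instead, $B$ records the largest value $w_i$ that $e^{u_i}$ has reached, and uses the weight $y_i=e^{2u_i}/w_i$. The vector $w$ is the nondecreasing envelope of these weights.

To describe the envelope, $B$ keeps an append-only list containing $\lceil w_i\rceil$ copies of each $a_i$. A *block* is a range of positions $(l2^j,(l+1)2^j]$. A block of length $m$ is *large* if $m>\delta n$.

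> **Algorithm 1: SketchedWeights**
>
> *Init.* $B$ sets $u_i=0$ and $w_i=y_i=1$ for all $i$, and sends $c_0=\sum_ia_i$. $A$ sets $C_0=0$ and $Q=0$. They run Refresh, and $A$ sets $Q_0=Q$.
>
> For $t=1,\dots,T$:
>
> 1. $A$ sends a point $x_t\in\mathcal P$ minimizing $\langle C_{t-1}+c_{t-1},x\rangle+\eta Q_{t-1}(x)$.
> 2. For each $i$, $B$ updates $u_i\leftarrow u_i+\eta\langle a_i,x_t\rangle$, then $w_i\leftarrow\max(w_i,e^{u_i})$, then $y_i\leftarrow e^{2u_i}/w_i$.
> 3. If $\sum_iw_i>8n$, $B$ aborts. Otherwise it sends $c_t=\sum_iy_ia_i$.
> 4. They run Refresh. $A$ sets $Q_t=Q$ and $C_t=C_{t-1}+c_t$.
>
> *Output* $\bar x=\frac1T\sum_tx_t$.

> **Algorithm 2: Refresh**
>
> 1. $B$ appends copies until each $a_i$ occurs $\lceil w_i\rceil$ times, and sends the length of the list.
> 2. For each newly filled large block, of length $m$ say, $B$ sends a summary of accuracy $\delta n/m$, using fresh randomness.
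> 3. $A$ adds the resulting quadratic forms to $Q$.

### 4.1 Analysis

We establish one lemma about the summaries and one about the weights, and then combine them. A superscript $t$ denotes a value after round $t$.

**Lemma 4.1.** *The summaries contain $O(L^{21}/\delta^2)$ vectors in total, and every $Q_t$ is at most $\Lambda n$ on $K$. With probability at least $1-2^{-L}$, every $Q_t$ that is computed satisfies*
$$\sum_iw_i^t\langle a_i,x\rangle^2\le Q_t(x)+L\delta n\qquad\text{for all }x\in K.\tag{2}$$

*Proof.* The list never has more than $9n$ entries. So there are at most $L$ block lengths, and at most $9n/m$ filled blocks of length $m$. The choice $p=20L$ meets the requirement of Theorem 3.4 for every large block.

The large blocks of length $m$ cost $(9n/m)\cdot O(p^{21}m^2/(\delta n)^2)$ vectors. Summing over powers of two $m\le9n$ gives the first claim. The blocks of any one length contribute at most $100p^2\cdot9n$ to $Q$ on $K$, which gives the second.

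The contents of a block are fixed before its summary is drawn. Hence all summaries succeed except with probability $18n\,2^{-p}\le2^{-L}$. At any time, the binary expansion of the length of the list splits it into at most $L$ filled blocks. Each large block contributes at most its form plus $\delta n$ to the sum of squares. Each other block contributes at most its length, which is at most $\delta n$. This proves (2). ∎

Define the potential and the movement of the weights by
$$\Phi_t=\frac12\sum_i(w_i^t+y_i^t),\qquad D_t=\sum_i\frac{(y_i^t-y_i^{t-1})^2}{4w_i^{t-1}}.$$
The potential starts at $\Phi_0=n$ and controls the mass of the envelope.

**Lemma 4.2.** $\Phi_t-\Phi_{t-1}\le\eta\langle c_t,x_t\rangle-D_t$.

*Proof.* Fix $i$, drop it from the notation, and let $w=w^{t-1}$. Define
$$\psi(u)=\begin{cases}\frac12(w+e^{2u}/w)&\text{if }e^u\le w,\\ e^u&\text{if }e^u\ge w.\end{cases}$$
This function is convex and continuously differentiable. Its values at $u^{t-1}$ and $u^t$ are the contributions of $i$ to $\Phi_{t-1}$ and $\Phi_t$. Its derivatives at those points are $y^{t-1}$ and $y^t$.

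Between the two points, $e^u\le e^\eta w\le2w$, so $\psi'$ is $2w$-Lipschitz there. By convexity,
$$y^t(u^t-u^{t-1})-\big(\psi(u^t)-\psi(u^{t-1})\big)$$
is the integral of $|y^t-\psi'(u)|$ over that interval. The integrand goes from $|y^t-y^{t-1}|$ to $0$ with slope at most $2w$ in absolute value. So the integral is at least $(y^t-y^{t-1})^2/(4w)$. Sum over $i$, using $u_i^t-u_i^{t-1}=\eta\langle a_i,x_t\rangle$. ∎

**Theorem 4.3.** *For every compact convex $\mathcal P$ and every $\delta\in[\gamma,1]$, SketchedWeights finds a soft-$\varepsilon$-approximation with probability at least $1-2^{-L}$. It uses $O(L^3\delta/\gamma^2)$ rounds and*
$$O\Big(d\Big(\frac{L^3\delta}{\gamma^2}+\frac{L^{21}}{\delta^2}\Big)\Big)$$
*words. In particular:*

* *$\delta=\gamma^{2/3}$ gives $\tilde O(d(\rho/\varepsilon)^{4/3})$ words;*
* *$\delta=\gamma$ gives $\tilde O(\rho/\varepsilon)$ rounds and $\tilde O(d(\rho/\varepsilon)^2)$ words.*

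*Proof.* The cost follows from Lemma 4.1 and the value of $T$. For correctness, assume (2). Let
$$F_t(x)=\langle C_t,x\rangle+\eta Q_t(x),\qquad V_t=\min_{x\in\mathcal P}F_t(x).$$

Consider a round $t$ that does not abort. Let $x'$ minimize $F_t$, and put $z=x'-x_t$. The point $x_t$ minimizes the quadratic $G=F_{t-1}+\langle c_{t-1},\cdot\rangle$ over a convex set, so $G(x')\ge G(x_t)+\eta Q_{t-1}(z)$. Since $Q_t\ge Q_{t-1}$,
$$V_t\ge G(x')+\langle c_t-c_{t-1},x'\rangle\ge V_{t-1}+\langle c_t,x_t\rangle+\langle c_t-c_{t-1},z\rangle+\eta Q_{t-1}(z).\tag{3}$$

We have $z/2\in K$. The AM–GM inequality, followed by (2) at $z/2$, gives
$$\eta|\langle c_t-c_{t-1},z\rangle|\le D_t+\eta^2\sum_iw_i^{t-1}\langle a_i,z\rangle^2\le D_t+\eta^2Q_{t-1}(z)+4\eta^2L\delta n.\tag{4}$$
Multiply (3) by $\eta$, and apply (4) and Lemma 4.2:
$$\Phi_t-\Phi_{t-1}\le\eta(V_t-V_{t-1})+4\eta^2L\delta n.$$

Now $V_0\ge0$. The weights are nonnegative, so $\langle C_t,x^*\rangle\le0$ and $V_t\le F_t(x^*)\le\eta\Lambda n$. Summing over rounds,
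$$\Phi_t\le n+\eta^2(\Lambda+4L\delta t)\,n\le\tfrac32n.\tag{5}$$
Hence $\sum_iw_i^t\le3n$. No $w_i$ more than doubles in a round, so the next round does not abort. The first round does not abort for the same reason, and by induction (5) holds at $t=T$.

In particular $e^{u_i^T}\le3n$ for every $i$. Therefore
$$\langle a_i,\bar x\rangle=\frac{u_i^T}{\eta T}\le\frac{\ln(3n)}{\eta T}\le L\Big(\frac{\sqrt{2\Lambda}}T+\sqrt{\frac{8L\delta}T}\Big)\le\gamma.$$
Finally, $\bar x\in\mathcal P$ by convexity. ∎

**Precision.** The saving does not depend on long words. Suppose $\rho$ and $B$'s coefficients are $b$-bit integers and $\mathcal P\subseteq[-2^b,2^b]^d$. The summaries can then be sent exactly with $O(b+L)$ bits per coordinate.

The same word length lets us round the transmitted $x_t$ and $c_t$ so that each $\langle a_i,x_t\rangle$, and each $\langle c_t,x\rangle$ with $x\in K$, changes by at most $\tau=1/(100T)$. Party $A$ outputs the average of its unrounded points. The rounding adds at most $(8n+6)\tau$ per round to (5), so $\Phi_t\le2n$ and the protocol still does not abort. The final violation is at most $\ln(4n)/(\eta T)+\tau\le\gamma\ln2+\tau\le\gamma$.

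**Other problems.** Since $\mathcal P$ is arbitrary, the theorem covers semidefinite programs, with $d$ the number of scalar variables. It also yields a single linear classifier with no training error, using $\tilde O(d\gamma^{-4/3})$ words, for data in the unit ball of any norm known to $A$ and separable with margin $\gamma$ in that norm.

Party $B$ touches its constraint matrix only through products with vectors on the left and right. So, with a binary search, $\tilde O(\gamma^{-4/3})$ such products approximate to within $\gamma$ the value of any bilinear game with payoffs in $[-1,1]$ between a simplex and a known convex body.

## 5 $k$-Party Protocol

Now a coordinator holds $\mathcal P$, and the $n$ constraints are divided arbitrarily among $k-1$ other parties. These parties jointly simulate $B$.

**Theorem 5.1.** *With probability at least $1-2^{-L}$, the $k$ parties can find a soft-$\varepsilon$-approximation using $\tilde O(kd(\rho/\varepsilon)^{4/3})$ words. Alternatively, they can do so in $\tilde O(\rho/\varepsilon)$ rounds using $\tilde O(kd(\rho/\varepsilon)^2)$ words.*

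*Proof.* In each round the coordinator sends $x_t$ to everyone, and each party updates the weights of its own constraints. Each reports its total envelope weight and the number of copies it must append. The coordinator assigns each party an interval of new list positions and announces the new length. This bookkeeping takes $O(k)$ words.

Every vector that $B$ would send is a linear combination of constraints, and each party knows the coefficients of its own constraints. For $c_t$ these are its weights. For a summary they are determined by list positions and shared randomness. So each party sends its share of each vector, and the coordinator adds the shares. This reproduces the two-party protocol with $O(k)$ times the communication and $O(1)$ times the rounds. ∎

## 6 A Lower Bound on Rounds

A reduction from pointer chasing shows that the number of rounds in the second setting of Theorem 4.3 is nearly optimal.

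In pointer chasing, $A$ and $B$ hold maps $f_A,f_B:[N]\to[N]$. Starting from a fixed $v_0$, let $v_t=f_t(v_{t-1})$, where $f_t$ is $f_A$ for odd $t$ and $f_B$ for even $t$. Nisan and Wigderson [22] show that any randomized protocol with fewer than $\ell$ messages, after which both parties know $v_\ell$ with probability $2/3$, sends $\Omega(N/\ell^2)-O(\ell\log N)$ bits.

**Theorem 6.1.** *For every integer $C\ge1$ there is a constant $C'$ such that the following holds for $\varepsilon\le1/32$ and $d\ge C'/\varepsilon^3$. Suppose a protocol sends at most $d^C$ bits and, with probability $2/3$, finds a soft-$\varepsilon$-approximation for every feasible linear program with $\rho=2$ and $n\le d^{C+2}$. Then it uses $\Omega(1/\varepsilon)$ rounds.*

*Proof.* Let $c=3C+3$ and $\ell=\lfloor1/(8\varepsilon)\rfloor$. Choose a prime $q\in[d^{1/3}/2,d^{1/3}]$. For large $C'$ we have $q\ge c/\varepsilon$. Identify the pointers with the $N=q^c$ polynomials of degree less than $c$ over $\mathbb F_q$.

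Use variables $x^t_{\alpha\beta}\ge0$ for $0\le t\le\ell$ and $\alpha,\beta\in\mathbb F_q$, with $\sum_\beta x^t_{\alpha\beta}=1$ for every $t,\alpha$. There are $(\ell+1)q^2\le d$ of them, and we fix any remaining coordinates to zero. Define the score of pointer $v$ at step $t$ by
$$\sigma_t(v)=\frac1q\sum_\alpha x^t_{\alpha,v(\alpha)}\in[0,1].$$
Impose $\sigma_0(v_0)=1$ and, for all $t\in[\ell]$ and all $v$,
$$\sigma_t(f_t(v))\ge\sigma_{t-1}(v)-c/q.\tag{6}$$
Party $B$ holds the constraints (6) with $t$ even, and all other constraints define $\mathcal P$. The width is at most $2$, and $n\le\ell q^c\le d^{C+2}$.

The program is feasible: set $x^t_{\alpha\beta}=1$ exactly when $\beta=v_t(\alpha)$. Then $v_t$ has score $1$ at step $t$. Every other pointer has score at most $c/q$, because distinct polynomials agree at fewer than $c$ points.

In any soft-$\varepsilon$-approximation, following (6) along the true pointers gives
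$$\sigma_\ell(v_\ell)\ge1-\ell(\varepsilon+c/q)\ge3/4.$$
The scores of two distinct pointers sum to at most $1+c/q<3/2$, so the solution determines $v_\ell$. One more message of $O(\log d)$ bits makes $v_\ell$ known to both parties.

If the protocol had at most $\ell-2$ messages, it would therefore send $\Omega(d^{C+1/3})$ bits. This exceeds $d^C$ when $C'$ is large. ∎

## 7 Conclusion

We have shown that distributed linear programming over an arbitrary convex set needs only $\tilde O(d(\rho/\varepsilon)^{4/3})$ words, and that $\tilde\Theta(\rho/\varepsilon)$ rounds are necessary and sufficient in high dimension with polynomial communication.

We have not shown that the exponent $4/3$ is optimal. It comes from the $1/\delta^2$ cost of a summary, which in turn comes from the $1/\sqrt s$ in Lemma 3.1. Summaries of $\tilde O(1/\delta)$ vectors would give $\tilde O(d\rho/\varepsilon)$ words with no other change to the protocol. An efficient implementation of $A$'s decoder also remains to be found.
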